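# Sharp residual error of exponentially locking frequency estimators without dead time under slowly varying amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online frequency estimators are designed for pure tones but applied to oscillations whose amplitude drifts. We determine how much drift can be rejected with $n\ge3$ states. Consider a time-invariant estimator, smooth up to transversal switching in its state, which locks exponentially onto pure tones and has no dead time. Every analytic estimator with an exponentially stable lock is of this kind, as is Ruderman's sign-based estimator at small gain. We prove that amplitude modulation of small depth $a$ and small speed $\mu$ leaves a worst-case residual error of order at least $a\mu^{n-2}$, even without noise. An explicit estimator with one gain attains this order for every $n\ge3$. Given a frequency band and a small gain, it does so from every initial state and tolerates small relative noise. With four states it is exact for noise-free, weakly damped oscillations. The dead-time hypothesis is necessary, since three gated states reach any finite order locally. However, no exponentially locking estimator of the above regularity, in any dimension, is exact for all slowly varying amplitudes.

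*Keywords:* frequency estimation, adaptive notch filter, amplitude modulation, lower bound, internal model principle

## 1. Introductory note

The frequency of a pure tone can be recovered online by small dynamical systems. Examples are adaptive notch filters [1, 2], frequency-locked loops [3] and globally stable phase-locked loops [4]. Robustness to additive polynomial drifts and bounded disturbances has also been established [5].

A changing amplitude is less well understood. Exact convergence is known when the amplitude is a known function times an unknown constant [6], or an exponential [7]. Taylor–Kalman filters [8] model the complex envelope by a polynomial, at two real states per coefficient. Ruderman [9] proposed a three-state estimator with one gain, and stated that it converges globally and exponentially whenever the gain is small and the amplitude varies slowly. This raises the question of how insensitive to such variations an estimator of a given size can be.

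We answer this question for exponentially locking estimators without dead time. The best residual error with $n$ states has order $n-2$ in the modulation speed. Thus the estimator of [9] is not exact, but at small gain it has the best order that three states allow in this class. Each further state gains exactly one order.

The qualitative ancestor of the lower bound is the internal model principle [10], particularly Sontag's version under a relative-degree assumption [11]. A related impossibility result for robust nonlinear regulation is given in [12]. Those results concern exact rejection. Our quantitative bound borrows the use of the Borsuk–Ulam theorem from the theory of nonlinear widths [13]. We know of no earlier lower bound relating modulation error to the number of states, nor of a global result attaining it.

Section 2 defines the signals, the estimators and the residual error. Section 3 recalls the estimator of [9] and explains what we change. The upper and lower bounds are proved in Section 4. Section 5 works out two examples, and Section 6 concludes.

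## 2. Problem statement

The measured signal is
$$\sigma(t)=k(t)\sin(\omega_0t+\varphi)+\eta(t),\tag{1}$$
with unknown amplitude $k(t)>0$, constant frequency $\omega_0>0$, phase $\varphi$ and continuous noise $\eta$. Time is dimensionless. Fix nominal values $k_*,\omega_*>0$. The class $\mathcal K(a,\mu)$ of amplitudes with *depth* $a$ and *speed* $\mu$ is defined by
$$\Big|\frac{d^j}{dt^j}\ln\frac{k(t)}{k_*}\Big|\le a\mu^j,\qquad t\in\mathbb R,\quad j=0,1,2,\dots\tag{2}$$
A typical member is $k_*\exp(a\sin\mu t)$.

An *$n$-state estimator* is a system
$$\dot z=f(z,\sigma),\qquad\theta=h(z)\tag{3}$$
on an open subset of $\mathbb R^n$. Its error is $\varepsilon=\omega_0-\theta$. Our assumptions concern only its behavior near one tone, $\sigma_*(t)=k_*\sin(\omega_*t+\varphi_*)$.

**(A1) Regularity.** For the input $\sigma_*$, system (3) has a solution $z_*$ of period $T=2\pi/\omega_*$. Near the curve $(z_*,\sigma_*)$, the map $h$ is $C^\infty$. So is $f$, except for possible jumps across finitely many smooth hypersurfaces in $z$-space. These are crossed one at a time and transversally: both one-sided fields extend smoothly and point strictly to the same side.

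We use the standard consequences of transversality, which follow by applying the implicit function theorem to the switching instants (cf. [14]). Near $z_*$ and over bounded time intervals, solutions are unique and Lipschitz in the initial state and the input, with the supremum norm on inputs. Between non-switching instants they are $C^1$ in the initial state, with a Jacobian that is continuous in the input. For the input $\sigma_*+d$, the deviation $\Delta=z-z_*$ at such instants satisfies
$$\Delta(t)=\Phi(t,t_0)\Delta(t_0)+\int_{t_0}^t\Phi(t,s)b(s)d(s)\,ds+O\big((|\Delta(t_0)|+\|d\|_\infty)^2\big).\tag{4}$$
Here $b=f_\sigma(z_*,\sigma_*)$, and $\Phi$ is the transition matrix of the linearization, including the saltation matrices at the switchings. The impulse response from input to estimate is
$$g(t,s)=h_z(z_*(t))\,\Phi(t,s)\,b(s).$$
We take $t=0$ to be a non-switching instant.

**(A2) Exponential lock.** All eigenvalues of $\Phi(T,0)$ lie in the open unit disc. For every pure tone with $(k,\omega_0)$ near $(k_*,\omega_*)$, the periodic solution that continues $z_*$ has $\theta\equiv\omega_0$.

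**(A3) No dead time.** The linearization has finite relative degree on some interval $J$ without switching. That is, for some integer $\varrho\ge0$, the function $\partial_t^jg(t,s)|_{s=t}$ vanishes on $J$ for $j<\varrho$ and has no zero on $J$ for $j=\varrho$.

The interval may be arbitrarily short. When (A3) holds, we place the time origin so that $J=[0,\ell]$. Lemma 3 shows that (A3) is automatic for analytic estimators satisfying (A1) and (A2). It therefore covers the polynomial estimators of [1, 2] whenever their lock is exponentially stable. Devices that time the zeros of the raw measurement are excluded by (A1).

For a signal (1), let $t_j=(2\pi j+\varphi_*-\varphi)/\omega_0$, $j\in\mathbb Z$, be its *cycle instants*. Let $\mathcal B$ be a small ball about $z_*(0)$, specified in Lemma 2. The *residual error* is
$$\mathcal E(a,\mu)=\sup\ \limsup_{t\to\infty}|\varepsilon(t)|.\tag{5}$$
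The supremum is over noise-free signals with $k\in\mathcal K(a,\mu)$ and $|\omega_0-\omega_*|\le a$, and over solutions that lie in $\mathcal B$ at some cycle instant. A lower bound on $\mathcal E$ thus applies even after the estimator has acquired the signal.

## 3. Sign-based adaptive notch filter

The estimator of [9] is
$$\dot x_1=x_2,\qquad\dot x_2=-\theta^2x_1+2\theta e,\qquad\dot\theta=-\gamma\,\mathrm{sign}(x_1)\,e,\tag{6}$$
where $e=\sigma-x_2$ and $\gamma>0$. Its analysis in [9] freezes $\theta$ and $k$, and so does not see the error caused by $\dot k$. For frozen $\theta$, the complex variable $w=x_2+i\theta x_1$ obeys $\dot w=i\theta w+2\theta e$.

The estimator below keeps this critically damped filter and the single gain. It differs by (i) adding a real growth rate to the filter, (ii) driving all adaptation by the logarithmic derivative $\dot w/w$, and (iii) using saturations that make the convergence global. For $n=3$ and near lock, it is a normalized frequency-locked loop of the kind used in [3]. Raising the tracking order by adding integrators is also classical. What we prove is that one state per order suffices globally, and that fewer states cannot suffice under (A1)–(A3).

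## 4. Main results

Let $[\omega_-,\omega_+]\subset(0,\infty)$ be a band containing $\omega_0$. Put $\kappa=\omega_-^2/(10\,\omega_+^2)$ and $l=n-3$. The states are $w\in\mathbb C$, $\theta\in\mathbb R$ and $r_1,\dots,r_l\in\mathbb R$. Let $\theta_s$ be $\theta$ saturated to $[\omega_-,\omega_+]$. Let $r_s$ be $r_1$ saturated to $[-\gamma,\gamma]$, with $r_s=0$ if $l=0$. The estimator is
$$\begin{aligned}
\dot w&=(r_s+i\theta_s)w+2\theta_se,\qquad e=\sigma-\operatorname{Re}w,\\
\dot\theta&=\gamma(\operatorname{Im}\Lambda-\theta),\\
\dot r_j&=r_{j+1}+\tbinom lj\gamma^j(\operatorname{Re}\Lambda-r_1),\qquad1\le j\le l,
\end{aligned}\tag{7}$$
where $r_{l+1}=0$ and
$$\Lambda=r_s+i\theta_s+2\theta_sN,\qquad N=\frac{e\,\bar w}{\max(|w|^2,\kappa^2e^2)}.\tag{8}$$

Note that $|N|\le1/\kappa$, and that $\Lambda=\dot w/w$ whenever $w\ne0$ and $|w|\ge\kappa|e|$. At $w=e=0$ we allow any $N$ with $|N|\le1/\kappa$. The resulting differential inclusion is upper semicontinuous, with compact convex values and linear growth. Its solutions therefore exist for all $t\ge0$.

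**Theorem 1.** *Let $n\ge3$. There are positive constants $\gamma_0,\tau_0,C$, depending only on $n$ and the band, with the following property. Let $0<\gamma\le\gamma_0$, $\omega_0\in[\omega_-,\omega_+]$ and $k\in C^{n-2}$. Suppose that, for $t\ge0$,*
$$|\dot k/k|\le\gamma,\qquad|(\ln k)^{(n-2)}|\le D,\qquad|\eta|\le\tau k,$$
*where $\tau\le\tau_0$. Then every solution of (7), (8), from any initial state in $\mathbb R^n$, satisfies*
$$|\varepsilon(t)|\le C_0e^{-\gamma t/2}+C\big(\gamma^{4-n}D+\gamma\tau\big),\tag{9}$$
*where $C_0$ may depend on the signal and the solution. Moreover, for all $k_*>0$ and $\omega_*\in(\omega_-,\omega_+)$, the estimator satisfies (A1) and (A2) and is analytic near the locked solution.*

*Proof.* Constants $C$ and $C_1$ depend only on $n$ and the band. Differential inequalities hold almost everywhere. Put $\rho=\dot k/k$ and $\chi=\omega_0t+\varphi-\pi/2$, so that $\sigma=k\cos\chi+\eta$. Then $v=w/k$ satisfies
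$$\dot v=(\theta_sF+r_s-\rho)v+2\theta_s(\cos\chi+\eta/k),\tag{10}$$
where $Fv=iv-2\operatorname{Re}v$.

The real-linear map $F$ has the double eigenvalue $-1$. Choose an inner product on $\mathbb R^2$, with norm $\|\cdot\|$, for which $\langle Fv,v\rangle\le-\frac12\|v\|^2$. Since $|r_s-\rho|\le2\gamma$, for $\gamma\le\omega_-/8$ we have
$$\langle(\theta_sF+r_s-\rho)v,v\rangle\le-\tfrac14\omega_-\|v\|^2.\tag{11}$$

*Step 1: the filter acquires the signal.* We have $|\operatorname{Im}\Lambda|\le L:=\omega_+(1+2/\kappa)$. Hence, after a finite time, $|\theta|\le2L$ and $|\dot\theta_s|\le3L\gamma$.

Define
$$G=\Big(1+i\,\frac{\omega_0^2-\theta_s^2}{2\theta_s\omega_0}\Big)^{-1}=|G|e^{i\alpha},\qquad|\alpha|<\frac\pi2,$$
$$V=|G|\Big(\cos(\chi+\alpha)+i\,\frac{\theta_s}{\omega_0}\sin(\chi+\alpha)\Big).$$
Substitution shows that $\omega_0\partial_\chi V=\theta_sFV+2\theta_s\cos\chi$. Both $|G|=2\theta_s\omega_0/(\theta_s^2+\omega_0^2)$ and $\theta_s/\omega_0$ are at least $\omega_-/\omega_+$. Therefore
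$$\operatorname{Re}\big(Ve^{-i(\chi+\alpha)}\big)\ge10\kappa,\qquad|V|\le2.$$

The difference $v-V$ satisfies a linear equation with the same matrix as (10). Its forcing is
$$(r_s-\rho)V-\dot\theta_s\,\partial_{\theta_s}V+2\theta_s\eta/k,$$
which is eventually bounded by $C(\gamma+\tau)$. By (11), we can choose $\gamma_0$ and $\tau_0\le1$ so that $\limsup|v-V|\le\kappa$. From some time $t'$ on, $|v-V|\le5\kappa$, and so
$$\operatorname{Re}\big(ve^{-i(\chi+\alpha)}\big)\ge5\kappa,\qquad|v|\le3,\qquad|e|\le5k.\tag{12}$$

*Step 2: the adaptation becomes linear.* Let $t\ge t'$. By (12), $w\neq0$ and $|w|\ge\kappa|e|$. Also $ve^{-i\chi}$ avoids the half-line $(-\infty,0]$. Its principal logarithm $\xi$ is thus locally absolutely continuous and bounded by $C$. Since $w=ke^{i\chi+\xi}$, we obtain the exact identity
$$\Lambda=\dot w/w=\rho+i\omega_0+\dot\xi.\tag{13}$$
Put $u=v-e^{i\chi}$. Then $|\xi|\le C|u|$. Indeed, $|\xi|\le2|u|$ when $|u|\le\frac12$, and otherwise the boundedness of $\xi$ suffices.

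Define $q_0=(\theta-\omega_0)/\gamma$ and $q_j=\gamma^{-j}(r_j-\rho^{(j-1)})$ for $1\le j\le l$. By (7) and (13),
$$\dot q_0=\operatorname{Im}\dot\xi-\gamma q_0,\qquad\dot q_j=\gamma q_{j+1}+\tbinom lj(\operatorname{Re}\dot\xi-\gamma q_1),$$
where, for $j=l$, the term $\gamma q_{l+1}$ stands for $-\gamma^{-l}\rho^{(l)}$. In vector form,
$$\dot q=\gamma Hq+B\dot\xi+R,\qquad|R|\le\gamma^{-l}D.$$
The matrices $H$ and $B$ depend only on $n$, and $H$ has characteristic polynomial $(s+1)^{l+1}$. The substitution $y=q-B\xi$ removes the derivative of $\xi$:
$$\dot y=\gamma Hy+\gamma HB\xi+R.\tag{14}$$
Finally, (10) gives
$$\dot u=(\theta_sF+r_s-\rho)u+\big(r_s-\rho+i(\theta_s-\omega_0)\big)e^{i\chi}+2\theta_s\eta/k.\tag{15}$$

*Step 3: closing the loop.* The true values $\omega_0$ and $\rho$ lie in the saturation intervals. Hence $|\theta_s-\omega_0|\le\gamma|q_0|$, and $|r_s-\rho|\le\gamma|q_1|$ if $l\ge1$. If $l=0$, then $|r_s-\rho|\le D$.

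Put $E=\gamma^{-l}D+\tau$. Choose an inner product for which $\langle Hy,y\rangle\le-\frac34\|y\|^2$. For small $\gamma_0$, equations (11), (14) and (15) yield
$$\begin{aligned}
\tfrac d{dt}\|y\|&\le-\tfrac34\gamma\|y\|+C_1\gamma\|u\|+C_1E,\\
\tfrac d{dt}\|u\|&\le-\tfrac18\omega_-\|u\|+C_1\gamma\|y\|+C_1E.
\end{aligned}\tag{16}$$
Let $K=16C_1/\omega_-$ and $W=\|y\|+K\gamma\|u\|$. If also $KC_1\gamma_0\le\frac14$, then
$$\dot W\le-\tfrac12\gamma W+CE.\tag{17}$$

Consequently $\gamma\|y\|\le C_0e^{-\gamma t/2}+CE$. The second line of (16) gives a bound of the same form for $\|u\|$, and hence for $|\xi|$. The equation $\dot y_0=-\gamma y_0-\gamma\operatorname{Im}\xi$ then gives one for $|y_0|$. Since $\theta-\omega_0=\gamma(y_0+\operatorname{Im}\xi)$, this proves (9), after enlarging $C_0$ to cover $[0,t']$.

*Step 4: the lock.* For a pure tone with frequency inside the band, $w=ke^{i\chi}$, $\theta=\omega_0$, $r=0$ is a periodic solution. Near it the saturations are inactive, and (7), (8) are rational. Solutions starting close to it satisfy (12) from the outset. For them $E=0$, and $W$ is equivalent to the distance from the periodic solution. By (17), that solution is locally exponentially stable, so its multipliers lie in the open unit disc. ∎

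*Remark 1.* Theorem 1 needs no upper or lower bound on $k$ itself. If $k=k_0e^{-\lambda t}$ with $|\lambda|\le\gamma$, and $n\ge4$, then $D=0$. Four states thus recover the frequency of a noise-free, weakly damped oscillation exactly, although the signal tends to zero.

*Remark 2.* The band can be tied to the gain. Choose $\gamma_j\downarrow0$ so that $\gamma_j$ is admissible as $\gamma_0$ for the band $[1/j,j]$, and use this band when $\gamma_{j+1}<\gamma\le\gamma_j$. For each $\omega_0>0$, the noise-free statement then holds for all sufficiently small $\gamma$, with $C$ depending on $\gamma$.

We now show that the order in (9) cannot be improved. Two lemmas prepare the argument.

**Lemma 2.** *Assume (A1) and (A2). There are $a_0>0$ and a closed ball $\mathcal B$ about $z_*(0)$, in a suitable norm, with the following properties. Let $\eta=0$, $|\omega_0-\omega_*|\le a_0$, and let $k$ be continuous with $|\ln(k/k_*)|\le a_0$ on $\mathbb R$.*

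*(i) Exactly one solution $z_\sigma$ on $\mathbb R$ lies in $\mathcal B$ at all cycle instants. It attracts every solution that lies in $\mathcal B$ at one of them.*

*(ii) This steady state depends continuously on $(k,\omega_0,\varphi)$, with locally uniform convergence for $k$ and $z_\sigma$.*

*(iii) If $k$ is periodic, then $\limsup_{t\to\infty}|\varepsilon(t)|=\sup_{t\in\mathbb R}|\varepsilon(t)|$ along $z_\sigma$.*

*Proof.* Consider the cycle map $z(t_j)\mapsto z(t_{j+1})$. For the nominal tone it fixes $z_*(0)$, and its Jacobian there has norm below one in a suitable norm. The map and its Jacobian are continuous in the state, in $\omega_0$ and in the amplitude over the cycle. For small $\mathcal B$, and then small $a_0$, all cycle maps are therefore contractions of $\mathcal B$ into itself with a common factor.

Their compositions from the remote past converge, uniformly in the data, to a unique two-sided sequence in $\mathcal B$. This gives (i) and (ii).

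For (iii), choose multiples $T_i\to\infty$ of the period of $k$ with $\omega_0T_i\to0$ modulo $2\pi$. The steady state of the shifted signal $\sigma(\cdot+T_i)$ is $z_\sigma(\cdot+T_i)$. By (ii), $z_\sigma(t+T_i)\to z_\sigma(t)$ for every $t$. ∎

**Lemma 3.** *Under (A1) and (A2), the function $g(0,\cdot)$ is not almost everywhere zero on $(-\infty,0)$. If, in addition, $f$ and $h$ are real analytic near $(z_*,\sigma_*)$, then (A3) holds.*

*Proof.* Apply the tone $k_*\sin((\omega_*+\delta)t+\varphi_*)$, and let $\Delta$ be the deviation of its periodic solution from $z_*$. Then $\Delta(0)\to0$ as $\delta\to0$, and $d=O(\delta)$ on bounded intervals. The period is $T+O(\delta)$, so $\Delta(T)=\Delta(0)+O(\delta)$. Since $I-\Phi(T,0)$ is invertible, (4) gives $\Delta(0)=O(\delta)$.

Suppose that $g(0,\cdot)$ vanishes almost everywhere on $(-\infty,0)$. By periodicity, so does $g(jT,\cdot)$ on $[0,jT]$. Then (A2) and (4) give, for each fixed $j$,
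$$\delta=h_z(z_*(0))\,\Phi(T,0)^j\Delta(0)+O(\delta^2).$$
For large $j$, the first term on the right has modulus at most $|\delta|/2$. Letting $\delta\to0$ gives a contradiction.

In the analytic case, $g$ is analytic on $\mathbb R^2$ and not identically zero. Hence some $\partial_t^jg(t,s)|_{s=t}$ is not identically zero. Take the least such $j$, and an interval on which this function has no zero. ∎

The lower bound comes from counting. Frequency, phase and the first $n-1$ Taylor coefficients of the amplitude are $n+1$ numbers, which $n$ states cannot store continuously. Two different signals must lead to the same state. An estimator without dead time then reacts to their difference, and errs on at least one of them.

**Theorem 4.** *Let an estimator with $n\ge3$ states satisfy (A1)–(A3). There is $c>0$, depending on the estimator and the nominal tone, such that*
$$\mathcal E(a,\mu)\ge c\,a\,\mu^{n-2}\tag{18}$$
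*for all sufficiently small $a,\mu>0$. The order is sharp. For $\gamma\le\gamma_0$ and $\omega_*\in(\omega_-,\omega_+)$, the estimator (7), (8) satisfies (A1)–(A3), and has $\mathcal E(a,\mu)\le C\gamma^{4-n}a\mu^{n-2}$ for all sufficiently small $a,\mu$.*

*Proof.* The sharpness statement follows from Lemma 3 and Theorem 1, with $D=a\mu^{n-2}$. To prove (18), let $\mu\le1$ and put
$$m=n-2,\qquad\nu=\mu/n,\qquad\delta=a\nu^m/n.$$

*Step 1: a sphere of signals.* For $p=(p_0,\dots,p_m,p_\varphi,p_\omega)$ in the unit sphere $S^n\subset\mathbb R^{n+1}$, define
$$k_p(t)=k_*\exp\Big(\delta\sum_{j=0}^mp_j\Big(\frac{\sin\nu t}{\nu}\Big)^j\Big),$$
$$\sigma_p(t)=k_p(t)\sin\big((\omega_*+\delta p_\omega)t+\varphi_*+\delta p_\varphi\big).$$
The function $\ln(k_p/k_*)$ is a trigonometric polynomial with frequencies at most $m\nu\le\mu$. Its modulus is at most $\delta(m+1)\nu^{-m}\le a$. By Bernstein's inequality, each differentiation multiplies its supremum norm by at most $\mu$. Thus $k_p\in\mathcal K(a,\mu)$. Since $\delta\le a$, every $\sigma_p$ is admitted in (5).

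Let $z_p$ be the steady state of $\sigma_p$, with estimate $\theta_p$ and error $\varepsilon_p$. The map $p\mapsto z_p(0)$ is continuous by Lemma 2. The Borsuk–Ulam theorem states that a continuous map $S^n\to\mathbb R^n$ takes the same value at some pair of antipodal points. Hence there is $p$ with
$$z_p(0)=z_{-p}(0).\tag{19}$$

*Step 2: comparison on $J=[0,\ell]$.* Below, $o(1)$ tends to zero as $a,\mu\to0$, uniformly in $p$ and $t\in J$. On $J$, the function $\nu^{-1}\sin\nu t$ is bounded by $\ell$ and tends uniformly to $t$. Expanding in $\delta$ gives
$$\sigma_p-\sigma_{-p}=2\delta\,(d_p+o(1)),$$
$$d_p(t)=k_*\sum_{j=0}^mp_jt^j\sin(\omega_*t+\varphi_*)+k_*(p_\varphi+p_\omega t)\cos(\omega_*t+\varphi_*).$$

By Lemma 2, $z_{\pm p}=z_*+o(1)$ on $J$, so neither solution switches there. The integral mean value theorem shows that $Z=z_p-z_{-p}$ satisfies
$$\dot Z=\big(f_z(z_*,\sigma_*)+o(1)\big)Z+\big(b+o(1)\big)(\sigma_p-\sigma_{-p}),$$
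and that $\theta_p-\theta_{-p}=(h_z(z_*)+o(1))Z$. By (19), $Z(0)=0$. Gronwall's inequality gives $Z=O(\delta)$, and variation of constants gives
$$\varepsilon_p-\varepsilon_{-p}=2\delta\,\big(p_\omega-\mathcal Gd_p+o(1)\big),\tag{20}$$
where $(\mathcal Gd)(t)=\int_0^tg(t,s)d(s)\,ds$.

*Step 3: the leading term cannot vanish.* We claim that the linear map $p\mapsto p_\omega-\mathcal Gd_p$, from $\mathbb R^{n+1}$ to $C(J)$, is injective. Suppose that $p$ lies in its kernel. Evaluation at $t=0$ gives $p_\omega=0$, so $\mathcal Gd_p=0$. Differentiating $\varrho+1$ times and using (A3), we get
$$\partial_t^\varrho g(t,s)\big|_{s=t}\,d_p(t)+\int_0^t\partial_t^{\varrho+1}g(t,s)\,d_p(s)\,ds=0.$$
The coefficient of $d_p(t)$ is bounded away from zero on $J$. Gronwall's inequality gives $d_p=0$ on $J$. The functions $t^j\sin(\omega_*t+\varphi_*)$ and $t^j\cos(\omega_*t+\varphi_*)$ are linearly independent on any interval, so $p=0$.

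This linear map does not depend on $a$ or $\mu$. By compactness, $\max_J|p_\omega-\mathcal Gd_p|\ge2c_1>0$ for all $p\in S^n$. For small $a$ and $\mu$, (20) therefore gives $\max_J|\varepsilon_p-\varepsilon_{-p}|\ge2c_1\delta$.

One of the two errors thus reaches $c_1\delta$ in modulus. Since $k_{\pm p}$ are periodic, Lemma 2(iii) gives $\mathcal E(a,\mu)\ge c_1\delta=c_1n^{1-n}a\mu^{n-2}$. ∎

Without (A3), the order is no longer limited by $n$ (Section 5.2). It nevertheless remains finite.

**Theorem 5.** *For every estimator satisfying (A1) and (A2), in any dimension, there is a finite $M$ such that $\mathcal E(a,\mu)\ge\mu^M$ for each fixed $a\in(0,a_0]$ and all sufficiently small $\mu>0$.*

*Proof.* Take $\omega_0=\omega_*$, $\varphi=\varphi_*$ and $k=k_*\exp(a'\cos(\mu t+\beta))$ with $a'\le a$. Then $d=a'\cos(\mu t+\beta)\sigma_*+O(a'^2)$. All estimates below are uniform in $\mu$ and $\beta$.

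Let $X=\sup_j|\Delta(jT)|$ in the steady state. By Lemma 2, applied to the shifted signals, $X\to0$ as $a'\to0$. Iterating (4) over past cycles, and using the exponential decay of $\Phi$, gives
$$\Delta(jT)=\int_{-\infty}^{jT}\Phi(jT,s)b(s)d(s)\,ds+O\big((X+a')^2\big).$$
It follows that $X=O(a')$, and that
$$-\varepsilon(0)=a'\operatorname{Re}\big(e^{i\beta}\Psi(\mu)\big)+O(a'^2),\qquad\Psi(\mu)=\int_{-\infty}^0g(0,s)\sigma_*(s)e^{i\mu s}ds.$$

The integrand decays exponentially, so $\Psi$ is analytic in a strip about the real axis. By Lemma 3 and uniqueness of the Fourier transform, $\Psi\not\equiv0$. Thus $|\Psi(\mu)|\ge\mu^{m}$ for some integer $m\ge1$ and all small $\mu>0$.

Choose $\beta$ so that $e^{i\beta}\Psi(\mu)>0$, and put $a'=\mu^{m+1}$. Then $|\varepsilon(0)|\ge\frac12\mu^{2m+1}$ for small $\mu$. Lemma 2(iii) gives the claim with $M=2m+2$. ∎

## 5. Analytical examples

### 5.1. Sign-based estimator

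We first locate (6) on the scale of Theorem 4. Part (ii) below shows that the convergence statement of [9, Theorem 1] for varying amplitudes can only hold approximately.

**Proposition 6.** *(i) For each nominal tone and each sufficiently small $\gamma>0$, the estimator (6) satisfies (A1)–(A3). Moreover, there are $c,C>0$ such that $ca\mu\le\mathcal E(a,\mu)\le Ca\mu$ for all small $a,\mu$.*

*(ii) Let $\gamma>0$ be arbitrary and $\eta=0$. If $k$ is continuous, periodic and non-constant, then no solution of (6) satisfies $\theta(t)\to\omega_0$.*

*Proof.* (i) Put $\phi=\omega_0t+\varphi$. For constant $k$, the locked solution is
$$x_1=-(k/\omega_0)\cos\phi,\qquad x_2=k\sin\phi,\qquad\theta=\omega_0.\tag{21}$$
It crosses $x_1=0$ with $\dot x_1=\pm k$ on both sides, so (A1) holds. Since $e=0$ along it, the saltation matrices are identities. At the nominal tone the linearization is
$$\dot y_1=y_2,\qquad\dot y_2=-\omega_*^2y_1+2\omega_*(d-y_2)+2k_*y_3\cos\phi,$$
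$$\dot y_3=\gamma\,\mathrm{sign}(\cos\phi)(d-y_2).$$
Thus $g(t,t)=\pm\gamma$ away from the switchings, which gives (A3).

For $\gamma=0$, the multipliers are $e^{-2\pi}$, $e^{-2\pi}$ and $1$. The last has left eigenvector $(0,0,1)$ and a periodic solution with $y_3=1$ and $y_2=(k_*/\omega_*)\cos\phi$. For small $\gamma$, this simple multiplier moves to
$$1-\frac{\gamma k_*}{\omega_*}\int_0^T|\cos\phi|\,dt+O(\gamma^2)=1-\frac{4\gamma k_*}{\omega_*^2}+O(\gamma^2).$$
This gives (A2), and Theorem 4 gives the lower bound.

For the upper bound, compare cycle $j$ with the solution (21) for the frozen amplitude $k(t_j)$. The two inputs differ by $O(a\mu)$ during the cycle, and the comparison state moves by $O(a\mu)$ from one cycle to the next. Contraction and Lipschitz dependence keep the steady state within $O(a\mu)$ of the comparison solutions.

(ii) Suppose that $\theta\to\omega_0$. The filter matrix then tends to a Hurwitz matrix, so $x$ and $\dot x$ are bounded. Shift time by multiples of the period of $k$. Along a subsequence, the shifted states converge locally uniformly to a solution of
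$$\dot x_1=x_2,\qquad\dot x_2=-\omega_0^2x_1+2\omega_0e,\qquad e=k(t)\sin(\omega_0t+\varphi')-x_2,$$
for some $\varphi'$.

If $x_1e$ were nonzero at some point, the shifted estimates would change by at least a fixed amount near that point, contrary to their convergence. Hence $x_1e\equiv0$. On an interval where $e\ne0$, we would have $x_1=x_2=0$, and the second equation would give $e=0$. So $e\equiv0$. Then $k(t)\sin(\omega_0t+\varphi')=x_2$ is a pure tone of frequency $\omega_0$ with the zeros of the carrier. This forces $k$ to be constant, a contradiction. ∎

### 5.2. Gated estimator

The second example shows that (A3) cannot be dropped from Theorem 4, and that $M$ in Theorem 5 cannot be bounded in terms of $n$. The estimator measures during one half of each cycle and adapts during the other.

Fix an integer $M\ge1$. Choose $2\pi$-periodic $C^\infty$ functions $P$ and $Q$ whose supports, within one period, are compact subsets of $(0,\pi)$ and $(\pi,2\pi)$ respectively. Require that $Q$ and $P\cos$ have mean value one, and that
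$$\int_0^\pi P(s)\,s^j\sin s\,ds=0,\qquad0\le j<M.\tag{22}$$
Such a $P$ exists because $\cos s$ and the functions $s^j\sin s$ are linearly independent on $(0,\pi)$. Consider
$$\begin{aligned}
\dot\psi&=\theta\big(1+3\gamma Q(\psi)x\big),\\
\dot\theta&=\gamma^2\theta^2Q(\psi)x,\\
\dot x&=\gamma\theta\big(P(\psi)\sigma/k_*-3Q(\psi)x\big).
\end{aligned}\tag{23}$$
Here $\psi$ is an angle and $\theta>0$. Reading $(\theta,\psi)$ as polar coordinates makes the state space an open subset of $\mathbb R^3$.

**Proposition 7.** *For sufficiently small $\gamma>0$, the three-state estimator (23) satisfies (A1) and (A2), and $\mathcal E(a,\mu)=O(a\mu^M)$ as $a,\mu\to0$.*

*Proof.* Put $\phi=\omega_0t+\varphi$, $\varphi_*=0$ and $x_*(s)=\gamma\int_0^sP(s')\sin s'\,ds'$. By (22), $x_*$ is periodic and $Qx_*=0$. For a pure tone,
$$\psi=\phi,\qquad\theta=\omega_0,\qquad x=(k/k_*)\,x_*(\phi)$$
is therefore a periodic solution.

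At the nominal tone, write $\psi=\phi+y_1$, $\theta=\omega_*(1+\gamma y_2)$ and $x=x_*(\psi)+y_3$. Since $PQ=0$, the linearization is
$$\frac{dy}{d\phi}=\gamma\begin{pmatrix}0&1&3Q(\phi)\\0&0&Q(\phi)\\-P(\phi)\cos\phi&0&-3Q(\phi)\end{pmatrix}y.$$
The mean $A$ of the displayed matrix has characteristic polynomial $(s+1)^3$. The monodromy matrix is $I+2\pi\gamma A+O(\gamma^2)$, so (A2) holds for small $\gamma$.

Now let $k\in\mathcal K(a,\mu)$, and start a cycle at $(\psi,\theta,x)=(0,\omega_0,0)$. During the first half-cycle, $\psi=\phi$ and $\theta=\omega_0$ exactly. Since $k^{(M)}=O(a\mu^M)$, Taylor's theorem and (22) give $x=O(a\mu^M)$ at its end. During the second half-cycle the input is cut off, and the state stays within $O(a\mu^M)$ of $(\phi,\omega_0,0)$.

Every cycle map thus moves the point $(0,\omega_0,0)$ by $O(a\mu^M)$. These maps are uniform contractions, so the steady state lies within $O(a\mu^M)$ of this point at every cycle instant. By Lipschitz dependence, it stays within $O(a\mu^M)$ of the solution just described throughout the cycle. Hence $\varepsilon=O(a\mu^M)$. ∎

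## 6. Conclusions

For estimators satisfying (A1)–(A3), the best residual error with $n\ge3$ states has order $a\mu^{n-2}$. The sign-based estimator of [9] has this order for $n=3$ at small gain. The estimator (7), (8) attains it for every $n\ge3$, from all initial states, on any prescribed frequency band and at small gain. Gating removes the dependence on $n$ locally, but no estimator satisfying (A1) and (A2) is exact for all slowly varying amplitudes.

The bounds are sharp in depth and speed, while their constants depend on the estimator. Optimal constants, drifting frequencies and unbounded random noise are not treated here.
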